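# A Short Proof of the Trap Duration Theorem for CSMA Wireless Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— A link in a CSMA wireless network can starve for a long time while the network stays in a set of states called a *trap*. The main theorem of Kai and Liew's trap theory concerns a fixed finite network with exponential backoff and transmission times. It states that, as the access intensity $\rho$ grows, the mean time to leave a trap of depth $d$ is $\beta\rho^d+o(\rho^d)$ from every starting state, with an explicit constant $\beta$. We prove this theorem by summing the first-step equations over two kinds of sets. The proof uses no eigenvalues, capacities, variational principles or auxiliary Markov chains. It improves the error term to $O(\rho^{d-1})$, which is the best possible order. It also shows that a formula for the ergodic sojourn time, proposed by Kai and Liew as an approximation, is exact for every trap.

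*Index Terms*— Temporal starvation, CSMA, first passage time.

## I. INTRODUCTION

In a carrier-sense multiple-access (CSMA) network, a link stays silent while any of its neighbors transmits. Neighbors that cannot hear one another can keep it silent for a long time through their overlapping transmissions. This can happen even to a link with good long-term throughput, and it is then called *temporal starvation*.

Kai and Liew [1] explained temporal starvation by traps in the state-transition diagram. Their main result [1, Theorem 1] is set in the Markov model, in which backoff and transmission times are exponential. It gives the leading term of the mean exit time from a trap at large access intensity, and shows that this term does not depend on the starting state.

We make two contributions, both for finite networks in this model:

1. We give a short, self-contained proof of that theorem, for every trap and every starting state, with an explicit error bound for all $\rho>1$.

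2. We show that the approximation to the ergodic sojourn time in [1, Eqn. (14)] is an identity. Ref. [1] established this when all states in the same column of the trap have equally many right neighbors.

Contribution 1 rests on a single identity, obtained by adding the first-step equations over a set of states. Applied to the whole trap, it gives the average exit time from the leftmost column. Applied to the states whose exit times exceed a threshold, it shows that neighboring states have nearly equal exit times. The complete argument is Appendix A.

Contribution 2 is the first of these two applications. For completeness, we also prove the insensitivity theorem [1, Theorem 2], which extends the exact formula to backoff and transmission times with arbitrary densities and finite means. That proof is separate from the first and follows known lines.

**Related Work**

The proof in [1, Appendix A] has five steps and eight lemmas. It uniformizes the chain, estimates a Perron–Frobenius eigenvector, and finds $\beta$ through an auxiliary birth-death process. It then constructs further traps to pass from the eigenvector to individual starting states. All our references to [1] are to its arXiv version.

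Refs. [2] and [3] showed that the equilibrium distribution depends on the backoff and transmission times only through their means. Ref. [4] found sharp transition times for complete partite contention graphs, where each branch of the state space reduces to a birth-death process. Refs. [5] and [6] found the growth exponents of transition times for grids and for general multi-channel networks.

The general route to a prefactor such as $\beta$ is the potential theory of metastability [7], [8], which [9] applied to hard-core dynamics. That route needs a formula for the mean hitting time in terms of a capacity and an equilibrium potential, matching upper and lower bounds on the capacity, and an estimate of the potential. Our proof needs none of these, because it estimates the exit time directly.

The ideas in our proof have precedents. The sum over the whole trap is a form of Kac's formula, or of the ergodic flow formula for sojourn times [10], [11]. Mean hitting times were interpreted as voltages in [12]. The plan of treating the solution of a Poisson equation as nearly constant on a well, and finding the constant by integration, appears for diffusions in [13]; see also [14]. The closest precedent for our threshold cut is in [1] itself, whose Lemma 1 uses such a cut to bound the probability flows of the eigenvector. Our observation is that the cut can be applied to the exit times themselves. The eigenvector and the later stages of that proof are then unnecessary.

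Section II describes the idea informally. Sections III and IV define the model and its traps. Section V states the results, and Section VI concludes. The proofs are in the appendices.

## II. MOTIVATION AND QUALITATIVE OVERVIEW

Consider three links in a line, with link 2 in the middle. Link 2 is frozen while the set of active links is $\{1\}$, $\{3\}$ or $\{1,3\}$. Suppose that transmissions start at rate $\rho$ and end at rate 1. Let $x$ be the mean time to leave these three states from $\{1\}$ or $\{3\}$, and let $y$ be the mean time from $\{1,3\}$. Conditioning on the first transition gives

$$x+\rho(x-y)=1,\qquad 2(y-x)=1.$$

Hence $x=\rho/2+1$ and $y=\rho/2+3/2$. The exit times are large, and their difference is smaller by a factor of order $\rho$.

An electrical picture suggests why this holds in general. The exit times are the voltages in a circuit in which current is fed into each state of the trap and the outside is grounded. Edges leaving the trap have conductance 1, and edges inside it have conductance at least $\rho$. All the current must leave through the exit edges, which fixes the average voltage across them. No internal edge carries more than the total current, so the internal voltage drops are small by comparison. Appendix A proves both statements without using circuit theory.

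## III. SYSTEM MODEL

### A. The ICN model

We use the ideal CSMA network (ICN) of [1], [2]. Its $N$ links are the vertices of a finite contention graph, in which links that sense each other are adjacent. An idle link counts down a backoff timer whenever none of its neighbors is active. Otherwise the timer is frozen, and it later resumes from the same value. When the timer expires, the link transmits a packet and then draws a new backoff time.

All backoff and transmission times are independent. The mean transmission time is 1 and the mean backoff time is $1/\rho$, where $\rho$ is the *access intensity*.

The state $S(t)$ is the set of active links at time $t$. It is an independent set of the contention graph. The *state-transition diagram* $G$ has these independent sets as vertices, with an edge $s\sim s'$ when $s$ and $s'$ differ by one link. *Column* $k$ consists of the states with $|s|=k$, and columns are ordered from left to right.

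### B. Equilibrium analysis

Except in Section V-C and Appendix B, backoff and transmission times are exponential, as in the proof of Theorem 1 in [1]. Then $S(t)$ is an irreducible finite Markov chain. For $s\sim s'$, its transition rate is

$$\upsilon_{ss'}=\begin{cases}\rho & \text{if } |s'|=|s|+1,\\ 1 & \text{if } |s'|=|s|-1.\end{cases}\tag{1}$$

By detailed balance, its stationary distribution is

$$P_s=\rho^{|s|}/Z,\qquad Z=\sum_{s\in G}\rho^{|s|}.\tag{2}$$

## IV. TRAPS

**Definition of a trap [1]:** Let $l\ge1$, and delete columns $0,\dots,l-1$ from $G$. A *trap* $Tr$ is a connected component of the remaining graph that meets at least two columns.

Write $A_k$ for the set of states of $Tr$ in column $k$, and put $B=G\setminus Tr$. An active link can always be switched off, so the leftmost column of $Tr$ is column $l$. If its rightmost column is $l+d$, then $d\ge1$ is its *depth*. Let $\Delta$ be the diameter of the graph $Tr$. None of these quantities depends on $\rho$.

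Since $Tr$ is a component, every edge leaving it ends in a deleted column. Therefore **each state of $A_l$ has exactly $l$ neighbors in $B$**, one for each active link, **and the other states of $Tr$ have none.**

We define the *weight* of the trap as

$$W=\sum_{s\in Tr}\rho^{|s|-l}=\sum_{k=0}^{d}|A_{l+k}|\,\rho^k.\tag{3}$$

## V. ANALYSIS OF TRAP DURATION

### A. The expected first passage time out of a trap

Let $T(s\to B)$ be the expected time to reach $B$ from state $s$.

***Theorem 1:*** Let $Tr$ be a trap of a finite network with exponential backoff and transmission times. For every $s\in Tr$ and every $\rho>1$,

$$\left|\,T(s\to B)-\frac{W}{l|A_l|}\,\right|\le\frac{\Delta\, W}{\rho}.\tag{4}$$

In particular, as $\rho\to\infty$ with the network fixed,

$$T(s\to B)=\beta\rho^d+O(\rho^{d-1}),\qquad \beta=\frac{|A_{l+d}|}{l|A_l|}.\tag{5}$$

***Proof:*** The proof is given in Appendix A.

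Eqn. (5) is Theorem 1 of [1], with $O(\rho^{d-1})$ in place of $o(\rho^d)$.

### B. Ergodic sojourn time of a trap

The *ergodic sojourn time* $T_V(Tr)$ is the mean length of a visit to $Tr$ in equilibrium. By (1) and (2), each state of $A_l$ is entered from $B$ at the same stationary rate $l\rho^l/Z$. A visit therefore starts at a uniformly distributed state of $A_l$, and $T_V(Tr)$ is the average of $T(s\to B)$ over $A_l$.

***Corollary 1:*** For every trap of a finite network with exponential backoff and transmission times, and every $\rho>0$,

$$T_V(Tr)=\frac{W}{l|A_l|}=\sum_{k=0}^{d}\frac{|A_{l+k}|}{l|A_l|}\,\rho^k.\tag{6}$$

***Proof:*** This is (A3) in Appendix A. □

The right side of (6) is the approximation in [1, Eqn. (14)]. Its coefficient of $\rho^{d-1}$ is positive. Together with (5), this shows that $\max_{s\in Tr}|T(s\to B)-\beta\rho^d|$ has order exactly $\rho^{d-1}$ for every trap.

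### C. General distributions of the backoff and transmission times

Now let the backoff and transmission times have arbitrary densities $f_0$ and $f_1$, with means $m_0=1/\rho$ and $m_1=1$. Write $\bar F_x(u)=\int_u^\infty f_x(v)\,dv$. By the *equilibrium start* we mean that the initial state has distribution (2) and that, given this state, the remaining timer values are independent with densities $\bar F_{x_i}/m_{x_i}$. Here $x_i=1$ if link $i$ is active and $x_i=0$ otherwise.

***Theorem 2:*** For a finite network with such densities and the equilibrium start, $S(t)$ is stationary. If $\nu$ is the expected number of exits from a trap $Tr$ per unit time, then

$$\frac{\Pr\{S(t)\in Tr\}}{\nu}=\frac{W}{l|A_l|}.\tag{7}$$

***Proof:*** The proof is given in Appendix B.

When the process is ergodic, as [1] assumes, the left side of (7) is the long-run time spent in $Tr$ per visit, which is $T_V(Tr)$. Thus $T_V(Tr)$ depends on the two distributions only through their means. This is Theorem 2 of [1].

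### D. A trap that contains other traps

Take the seven-link example of [1], whose maximal independent sets are $\{1,4,6\}$, $\{2,3,6\}$ and $\{5,7\}$. The nonempty subsets of the first two form a trap with $l=1$, $d=2$ and column sizes $5,6,2$. State $\{6\}$ has four right neighbors and state $\{1\}$ has two, so the exactness criterion of [1] does not apply. Corollary 1 nevertheless gives

$$T_V(Tr)=\tfrac25\rho^2+\tfrac65\rho+1,$$

and Theorem 1 gives the leading term $\tfrac25\rho^2$ at all thirteen states.

This trap contains two smaller traps, joined through $\{6\}$. In such a case, matching the highest-order terms of the first-step equations, as in [1, (A31)–(A32)], does not by itself force a common leading coefficient. Those relations allow any value on the first smaller trap together with $\{1\}$ and $\{4\}$, any other value on the second together with $\{2\}$ and $\{3\}$, and the mean of the two at $\{6\}$. Our argument bounds the difference across every internal edge, so nested traps need no separate treatment.

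## VI. CONCLUSION

In the Markov model of a finite CSMA network, the trap duration theorem follows from one summation identity. The whole trap gives the ergodic sojourn time exactly. The threshold sets show that the mean exit time from every state agrees with it up to a relative error $O(1/\rho)$.

## REFERENCES

[1] C. H. Kai and S. C. Liew, "Temporal Starvation in CSMA Wireless Networks," arXiv:1009.3415, 2010.

[2] S. C. Liew, C. H. Kai, H. C. Leung and P. Wong, "Back-of-the-Envelope Computation of Throughput Distributions in CSMA Wireless Networks," *IEEE Trans. Mobile Computing*, vol. 9, 2010.

[3] P. van de Ven, S. Borst, J. van Leeuwaarden and A. Proutière, "Insensitivity and stability of random-access networks," *Performance Evaluation*, vol. 67, no. 11, pp. 1230–1242, 2010.

[4] A. Zocca, S. C. Borst and J. S. H. van Leeuwaarden, "Slow transitions, slow mixing and starvation in dense random-access networks," arXiv:1403.3325, 2014.

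[5] F. R. Nardi, A. Zocca and S. C. Borst, "Hitting times asymptotics for hard-core interactions on grids," arXiv:1503.06757, 2015.

[6] A. Zocca, "Temporal starvation in multi-channel CSMA networks: an analytical framework," arXiv:1808.03602, 2018.

[7] A. Bovier, M. Eckhoff, V. Gayrard and M. Klein, "Metastability and low lying spectra in reversible Markov chains," arXiv:math/0007160, 2000.

[8] A. Bovier and F. Manzo, "Metastability in Glauber dynamics in the low-temperature limit: beyond exponential asymptotics," arXiv:cond-mat/0107376, 2001.

[9] F. den Hollander, F. R. Nardi and S. Taati, "Metastability of hard-core dynamics on bipartite graphs," arXiv:1710.10232, 2017.

[10] J. Keilson, *Markov Chain Models: Rarity and Exponentiality*, Springer-Verlag, 1979.

[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[12] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky and P. Tiwari, "The electrical resistance of a graph captures its commute and cover times," *ACM STOC*, 1989.

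[13] B. J. Matkowsky and Z. Schuss, "The exit problem for randomly perturbed dynamical systems," *SIAM J. Appl. Math.*, vol. 33, 1977.

[14] I. Seo, "Analysis of metastable behavior via solutions of Poisson equations," arXiv:1905.00743, 2019.

## APPENDIX A: PROOF OF THEOREM 1

Write $T(s)=T(s\to B)$, so that $T=0$ on $B$. These times are finite because the chain is finite and irreducible and $B$ contains the empty state.

**Step 1: Sum the first-step equations.** For $s\in Tr$, conditioning on the first transition gives

$$\sum_{s'\sim s}\upsilon_{ss'}\,\big(T(s)-T(s')\big)=1.\tag{A1}$$

By (1), the number $c_{ss'}=\rho^{|s|-l}\upsilon_{ss'}=\rho^{\max(|s|,|s'|)-l}$ is symmetric in $s$ and $s'$. Multiply (A1) by $\rho^{|s|-l}$ and sum over $s$ in any set $U\subseteq Tr$. The two terms belonging to each edge inside $U$ cancel, leaving

$$\sum_{\substack{s\in U,\ s'\notin U\\ s\sim s'}}c_{ss'}\,\big(T(s)-T(s')\big)=\sum_{s\in U}\rho^{|s|-l}.\tag{A2}$$

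**Step 2: Take $U=Tr$.** Exactly $l$ edges leave the trap from each state of $A_l$, and there are no others. Each has $c_{ss'}=1$ and $T(s')=0$. So (A2) reads $l\sum_{s\in A_l}T(s)=W$, that is,

$$\frac1{|A_l|}\sum_{s\in A_l}T(s)=\frac{W}{l|A_l|}.\tag{A3}$$

**Step 3: Take $U$ to be a threshold set.** Now let $\rho>1$. Let $a\sim b$ be states of $Tr$ with $T(a)>T(b)$, and take $U=\{s\in Tr:T(s)>T(b)\}$. Every state $s'$ outside $U$, including those in $B$, has $T(s')\le T(b)$. Hence every term on the left of (A2) is positive. One of them belongs to the edge $ab$, which has an endpoint to the right of column $l$, so that $c_{ab}\ge\rho$. The right side of (A2) is at most $W$. Therefore

$$T(a)-T(b)\le W/\rho.\tag{A4}$$

Any two states $s,s'\in Tr$ are joined by a path of at most $\Delta$ edges inside $Tr$, so (A4) gives $|T(s)-T(s')|\le\Delta W/\rho$. Averaging over $s'\in A_l$ and using (A3) proves (4). Since $W=|A_{l+d}|\rho^d+O(\rho^{d-1})$, (5) follows. □

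## APPENDIX B: PROOF OF THEOREM 2

The equilibrium distribution and its reversibility are known [2], [3], and [1] used them to obtain the exit rate. We derive what is needed from the probability density of a trajectory.

**Step 1: The density of a trajectory.** Almost surely there are finitely many jumps in $[0,t]$, since freezing only delays the jumps of a link. No two jumps coincide, since the timers have densities. A trajectory is thus a path $s_0,\dots,s_n$ in $G$ together with jump times $0<t_1<\dots<t_n<t$.

The jumps of each link cut $[0,t]$ into *phases* of that link. A phase has a type $x$, which is 0 for idle and 1 for active. It also has a *running time* $u$, the time within it during which no neighbor of the link is active. Assign to the phase the factor

$$\phi=\begin{cases}f_x(u)&\text{if the link jumps at both ends of the phase,}\\ \bar F_x(u)&\text{if it jumps at exactly one end,}\\ \int_u^\infty\bar F_x(v)\,dv&\text{if it jumps at neither end.}\end{cases}$$

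Put $K=\rho^N/Z$, so that $P_s=K\prod_i m_{x_i}$. With respect to $dt_1\cdots dt_n$, the trajectory has density

$$K\prod_{\text{phases of all links}}\phi.\tag{B1}$$

Indeed, the trajectory occurs when the timer of each completed phase equals its running time and the timer of each unfinished phase exceeds its running time. The denominators $m_{x_i}$ of the initial timer densities cancel against $P_{s_0}$. The running time of the phase completed at $t_k$ is $t_k$ plus a linear function of $t_1,\dots,t_{k-1}$, so the change of variables from timers to jump times has Jacobian 1.

**Step 2: Stationarity.** Reversing time on $[0,t]$ maps trajectories to trajectories, preserves $dt_1\cdots dt_n$, and leaves each factor $\phi$ unchanged. It therefore preserves the law of the process on $[0,t]$, for every $t$. Applying this on $[0,a+t]$ and then on $[0,t]$ shows that

$$(S(a+v))_{0\le v\le t},\qquad (S(t-v))_{0\le v\le t},\qquad (S(v))_{0\le v\le t}$$

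have the same finite-dimensional distributions. So $S$ is stationary, and $\Pr\{S(t)\in Tr\}=\rho^lW/Z$.

**Step 3: The exit rate.** Fix a state $s$ and a link $j\in s$. The rate of jumps $s\to s\setminus\{j\}$ at time $t$ is the total mass of (B1) over trajectories on $[0,t]$ ending in $s$, with the last phase of $j$ now counted as having a jump at $t$.

Reverse these trajectories. They start in $s$, and the first phase of $j$ has a jump at time 0. As in Step 1, the product $\prod\phi$ divided by $\prod_{i\ne j}m_{x_i}$ is then the trajectory density of a network started in $s$, with a fresh transmission time for $j$ and equilibrium timers for the other links. This density has total mass 1. The rate is therefore

$$K\prod_{i\ne j}m_{x_i}=P_s/m_1=P_s.$$

Summing over the $l|A_l|$ edges that leave the trap gives $\nu=l|A_l|\rho^l/Z$. Together with Step 2, this proves (7). □
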